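# Local sampling of the Ising spin glass on random regular graphs in the glass phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the zero-field Ising spin glass with symmetric integrable couplings on a random $c$-regular graph with $N$ vertices. We show that, for every $\varepsilon>0$ and large $N$, an algorithm of bounded radius produces a configuration whose law has expected relative entropy at most $\varepsilon N$ with respect to the Gibbs measure. This is proved at every temperature when $c=3$ or $c$ is even. For odd $c\ge5$ it is proved for couplings $\pm1$ with $\tanh\beta\le\theta_0c^{-1/3}$, where $\theta_0$ is an absolute constant. For large $c$ this range extends far into the glass phase, which begins at $\tanh\beta=(c-1)^{-1/2}$.

In the same cases, the Mézard–Parisi value is the limit of $N^{-1}\mathbb E\log Z$ on random regular graphs, and it is a lower bound on all regular graphs of diverging girth. No hypothesis on the overlap distribution is made. The proof reads the filtration in Concetti's martingale formulation of replica symmetry breaking as a schedule of communication between vertices.

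## 1 Introduction

The Ising spin glass on a random regular graph is the simplest mean-field spin glass in which a spin has finitely many neighbours. For couplings $\pm1$ and connectivity $c$, its paramagnetic solution becomes unstable at $\tanh\beta=(c-1)^{-1/2}$ [24]. Mézard and Parisi [15] described the low-temperature phase by a hierarchy of replica symmetry breaking (RSB) approximations, each of which bounds the free energy [9, 12]. A variational formula of a different kind was obtained in [4]. The Mézard–Parisi formula itself has recently been proved for Poisson degrees [18, 20]. For deterministic locally tree-like graphs, the free energy is computed in [17] under a spectral condition.

Following a proposal of Parisi [21], Concetti [5] wrote all the steps of RSB at once, as a nonlinear expectation along a filtration. He gave it a variational representation in the spirit of [1, 2]. He conjectured that the resulting equations give the equilibrium free energy, and left their interpretation open.

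In the Sherrington–Kirkpatrick (SK) model, the analogous representation tells one how to build configurations. Montanari [16], after Subag [23], used it to find approximate ground states when the overlap distribution has no gap. El Alaoui, Montanari and Sellke [7] transferred this algorithm to regular graphs in the limit $c\to\infty$, and asked about fixed $c$. For other sparse models, overlap gaps defeat local algorithms [3, 10]. Sampling is more demanding than optimization, because the entropy must also be right. The samplers that we know of, for the SK model [6, 8, 11] and for sparse graphs [13], work in the paramagnetic phase, with guarantees in stronger distances than the one used here.

In this paper we construct a local sampler that works inside the glass phase at fixed connectivity. Its energy and entropy together attain the equilibrium free energy per spin, to any prescribed accuracy. The result covers all temperatures for $c=3$ and for even $c$. For the other odd $c$, it covers couplings $\pm1$ with $\tanh\beta\le\theta_0c^{-1/3}$.

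The idea is to let a vertex send the $j$-th level of its cavity message in round $j$. The cavity equation determines this level from the same level of the incoming messages, whereas an algorithm must wait one round. We therefore solve a cavity equation with a delay and a weak source. The delay is harmless unless a finite amount of information arrives in a single round, which is the analogue of an overlap gap.

Two facts exclude this possibility. The source forces the solution to be linearly stable, and the fourth variation of the free energy functional has a sign. For even $c$ the sign comes from reflection positivity. For odd $c$ it comes from a replica expansion combined with the cavity equation. In the SK model, gaps are excluded by shape properties of a related kind, derived from the Parisi equation [14, 22].

Section 2 states the result. Section 3 studies the RSB expectation under shifts of its filtration, and Section 4 treats the fourth variation. The delayed equation is solved in Section 5, and the algorithm is built in Section 6.

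## 2 The model and the main result

In this section we define the model and the functional, and then state the theorem.

### 2.1 The model

Fix $c\ge3$ and $\beta>0$. Let $G_N$ be a simple $c$-regular graph on $N$ vertices. Its edges carry independent copies of a symmetric random variable $J$ with $\mathbb E|J|<\infty$. Put
$$H(\sigma)=-\sum_{uv}J_{uv}\sigma_u\sigma_v,\qquad \Gamma_N(\sigma)=e^{-\beta H(\sigma)}/Z_N .$$
For a probability measure $\Lambda$ on $\{\pm1\}^N$ with Shannon entropy $\operatorname{Ent}(\Lambda)$, let
$$F(\Lambda)=\operatorname{Ent}(\Lambda)-\beta\sum_\sigma\Lambda(\sigma)H(\sigma)=\log Z_N-\mathrm{KL}(\Lambda\|\Gamma_N).\tag{1}$$

A *local algorithm* gives independent random seeds to the vertices. It computes each $\sigma_v$ by one measurable rule from the ball of a fixed radius around $v$, with its couplings and seeds. We write $\Lambda_N$ for the law of its output given the graph and the couplings.

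A sequence $G_N$ is *locally tree-like* if, for each radius, the expected fraction of balls containing a cycle tends to zero. Uniformly random regular graphs and graphs of diverging girth are examples.

### 2.2 The free energy functional

Fix $0<x_1<\dots<x_K=1$. Consider a standard Borel probability space $(\Omega,P)$ with countably generated $\sigma$-algebras $\mathcal F_0\subset\dots\subset\mathcal F_K$, the last being the whole $\sigma$-algebra. For a bounded random variable $\Psi$, called the *claim*, set
$$\phi_K=\Psi,\qquad \phi_{j-1}=\frac1{x_j}\log\mathbb E[e^{x_j\phi_j}\mid\mathcal F_{j-1}],\qquad \Sigma(\Psi)=\mathbb E\phi_0 .\tag{2}$$
This is the discrete form of the RSB expectation of [5]. To *place a variable at level $j$* means to take it independent of everything else and add it to $\mathcal F_j,\dots,\mathcal F_K$.

A *trial* $\alpha$ is such a space together with a spin $s\in\{\pm1\}$ and a bounded real weight $z$. It is *normalized* if $z=0$.

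Given trials $\alpha_1,\dots,\alpha_k$, form the product of their spaces. Place couplings $J_1,\dots,J_k$ at level $0$ and a fair sign $\sigma$ at a level $t\ge1$. We denote by $[\alpha_1\cdots\alpha_k]_t$ the trial with spin $\sigma$ and weight $\sum_i(z_i+\beta J_i\sigma s_i)$. The RSB expectation of this weight is the vertex term $\mathcal V_t(\alpha_1\cdots\alpha_k)$. Repeated factors mean independent copies.

The edge term is $\mathcal E(\alpha,\alpha')=\Sigma(z+z'+\beta Jss')$, with $J$ at level $0$. Unbounded couplings cause no difficulty here, since they are fixed at level $0$. For normalized $\alpha$,
$$\Phi(\alpha)=\log2+\mathcal V_K(\alpha^c)-\frac c2\,\mathcal E(\alpha,\alpha)$$
is the $(K-1)$-step Mézard–Parisi functional with cavity magnetization $\mathbb E[s\mid\mathcal F_{K-1}]$. Let $\Phi_*$ be its infimum over $K$, $(x_j)$ and $\alpha$.

We use the interpolation bound [12, Theorem 3]: if $J$ is bounded and $\mathbb E(-\tanh\beta J)^n\ge0$ for all $n$, then on random $c$-regular graphs
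$$\limsup_N N^{-1}\mathbb E\log Z_N\le\Phi_* .\tag{3}$$
It is stated there for the configuration model and for magnetizations in $(-1,1)$. The values $\pm1$ follow by continuity. Simple graphs follow because $\log Z_N$ is concentrated and the probability of simplicity is bounded below.

### 2.3 Statement

**Theorem 2.1.** *There is an absolute constant $\theta_0>0$ with the following property. Assume one of the conditions:*

- **(A)** *$c=3$ or $c$ is even, and $\beta$ is arbitrary;*
- **(B)** *$c\ge5$ is odd, $J=\pm1$ and $\tanh\beta\le\theta_0c^{-1/3}$.*

*Then for every $\varepsilon>0$ there is a local algorithm such that, on every locally tree-like sequence of $c$-regular graphs,*
$$\liminf_N N^{-1}\mathbb EF(\Lambda_N)\ge\Phi_*-\varepsilon .\tag{4}$$
*On uniformly random $c$-regular graphs, $N^{-1}\mathbb E\log Z_N\to\Phi_*$ and*
$$\limsup_N N^{-1}\mathbb E\,\mathrm{KL}(\Lambda_N\|\Gamma_N)\le\varepsilon .$$

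By (1) and (4), in these cases random graphs asymptotically minimize $N^{-1}\mathbb E\log Z_N$ among locally tree-like regular graphs. In case (A), taking $\beta$ large gives approximate ground states.

**Corollary 2.2.** *Let $J=\pm1$ and assume (A) or (B). Then a local algorithm achieves (4) for arbitrary prescribed signs of the couplings. For the antiferromagnet $J_{uv}\equiv-1$, all conclusions of Theorem 2.1 hold, with the same $\Phi_*$.*

Replacing $J$ by $J\mathbf 1_{|J|\le b}$ changes the mean energies per spin, $N^{-1}\mathbb E\log Z_N$ and $\Phi_*$ by $O(\mathbb E|J|\mathbf 1_{|J|>b})$. We therefore assume from now on that $J$ is bounded. By (1) and (3), it suffices to prove (4). The letter $C$ denotes constants that depend only on $c$, $\beta$ and the law of $J$.

## 3 The RSB expectation

We first recall two representations of the RSB expectation. We then compute its response to a small shift of the filtration.

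### 3.1 The iterated Gibbs principle

The *tilted measure* of $\Psi$ is $Q=\rho P$, where $\rho=\exp\sum_jx_j(\phi_j-\phi_{j-1})$. Write $\rho[\mathcal G]=\mathbb E[\rho\mid\mathcal G]$, and put $w_j=1/x_j-1/x_{j+1}$ for $j<K$ and $w_K=1$. We have $\rho[\mathcal F_0]=1$. If $|\Psi|\le B$, summation by parts gives
$$|\log\rho[\mathcal F_j]|\le2Bx_j,\qquad \Psi-\phi_0=\sum_{j=1}^Kw_j\log\rho[\mathcal F_j].\tag{5}$$
Let $\mathrm{KL}(\cdot\|\cdot\,;\mathcal G)$ denote the relative entropy of the restrictions to $\mathcal G$. For a probability $\tilde Q$ with bounded density,
$$\mathbb E_{\tilde Q}(\Psi-\phi_0)=\sum_jw_j\big(\mathrm{KL}(\tilde Q\|P;\mathcal F_j)-\mathrm{KL}(\tilde Q\|Q;\mathcal F_j)\big).\tag{6}$$
Thus $\Sigma(\Psi)$ is the maximum of $\mathbb E_{\tilde Q}\Psi-\sum_jw_j\mathrm{KL}(\tilde Q\|P;\mathcal F_j)$ over $\tilde Q$ equal to $P$ on $\mathcal F_0$. This is the iterated Gibbs principle of [5].

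If $k_j\ge0$ is the increment of $\mathrm{KL}(Q\|P;\mathcal F_j)$ at level $j$, then
$$\Sigma(\Psi)=\mathbb E_Q\Psi-\sum_jk_j/x_j,\qquad \sum_jk_j/x_j\le2B.\tag{7}$$

The *normalization* $\hat\alpha$ of a trial replaces $P$ by the tilted measure of $z$, and $z$ by $0$. Subtracting the recursion (2) for $z$ from the recursion for an edge shows that
$$\mathcal E(\gamma,\alpha)=\mathcal E(\gamma,\hat\alpha)+\Sigma(z),\tag{8}$$
and that the two edge terms have the same tilted measure.

A *mixture* of trials chooses one of them at level $0$. All our constructions are affine in mixtures. We identify mixtures with convex combinations and extend everything multilinearly. Then $[\Pi]_t$ and $\mathcal V_t(\Pi)$ are defined for commutative polynomials $\Pi$ in trials, and
$$\mathcal E(\gamma,[\Pi]_t)=\mathcal V_t(\gamma\Pi).\tag{9}$$
The *mass* of a combination is the sum of its coefficients. For combinations of mass zero we put
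$$(\nu,\nu')=-\mathcal E(\nu,\nu'),\qquad\|\nu\|^2=(\nu,\nu).$$
By (8), normalizing the trials does not change this form.

### 3.2 The replica expansion

Take a Ruelle cascade with parameters $x_1,\dots,x_{K-1}$. Draw level $j$ of the filtered space at each node of depth $j$, independently given the ancestors. A *replica* is a leaf drawn from the cascade weights, together with a fresh draw of level $K$. Write $\langle\cdot\rangle$ for the average over replicas, and $R_{il}$ for the depth of the last node common to replicas $i$ and $l$.

Let $q_n(\alpha)$ be the expectation of $s^1\cdots s^n$ for the trial $\hat\alpha$, given $R=(R_{il})_{i<l\le n}$. Its $L^p$ norms refer to the law of $R$. We use the following standard properties of the cascades [19, Chapters 2 and 4]:
$$\Sigma(\Psi)=\mathbb E\log\langle e^\Psi\rangle,\qquad \mathbb E[f(R)q_n(\alpha)]=\mathbb E\frac{\langle f(R)\prod_{i\le n}s^ie^{z^i}\rangle}{\langle e^z\rangle^n}.\tag{10}$$
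We also use two consequences of the Ghirlanda–Guerra identities.

- **(G1)** Condition on the overlaps of $n$ replicas, and suppose that they are all below $t$. Then a further replica has overlap at least $t$ with one of them with probability at most $1-x_t$.
- **(G2)** $\mathbb P(R_{34}=R_{12}\mid R_{12})\ge1/3$.

Expanding $\log\langle1+ss'\tanh\beta J\rangle$ gives
$$(\nu,\nu')=\sum_{n\ \mathrm{even}}\frac{\mathbb E\tanh^n\beta J}{n}\,\mathbb E[q_n(\nu)q_n(\nu')].\tag{11}$$
In particular, the form is positive semidefinite.

### 3.3 Shifts of the filtration

From now on
$$x_j=e^{(j-K)h},\qquad K=\lceil2h^{-1}\log(1/h)\rceil,\qquad h\to0.$$
Then $x_1\sim h^2$, and $h\le w_j=(e^h-1)/x_{j+1}\le h/x_j$ for $j<K$.

Take $\mathcal F_j$ trivial for $j<0$ and equal to $\mathcal F_K$ for $j>K$. A filtration $\mathcal F'$ with $\mathcal F'_K=\mathcal F_K$ is an *$r$-shift* of $\mathcal F$ if $\mathcal F_{j-r}\subset\mathcal F'_j\subset\mathcal F_{j+r}$ for all $j$. It is an *advance* if also $\mathcal F_j\subset\mathcal F_j'$.

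**Lemma 3.1.** *Fix $r\ge1$ and $B$. Let $\mathcal F'$ be an $r$-shift of $\mathcal F$, and let $|\Psi|\le B$ and $|\xi|\le Bh$. Use primes for the objects defined by $\mathcal F'$ and $\Psi'=\Psi+\xi$. Then*
$$\Sigma'(\Psi')-\Sigma(\Psi)=\mathbb E_Q\xi-\sum_{j=1}^{K-1}w_j\big(\mathrm{KL}(Q\|P;\mathcal F'_j)-\mathrm{KL}(Q\|P;\mathcal F_j)\big)+o(h).\tag{12}$$
*Moreover, this difference is $O(h)$, and $\mathrm{KL}(Q\|Q')=o(h)$. All bounds depend only on $r$ and $B$.*

*Proof.* Put $\Delta=\sum_{j\le K}w_j\mathrm{KL}(Q\|Q';\mathcal F_j')$. Both $\phi_0$ and $\phi_0'$ are measurable for $\mathcal F_r$ and for $\mathcal F'_r$. By (5), their means under $P$, $Q$ and $Q'$ agree up to $O(h^2)$. Apply (6) to both filtrations with $\tilde Q=Q$. This gives (12) with error $\Delta+O(h^2)$.

To estimate $\Delta$, set $g=\sum_jw_j\log(\rho[\mathcal F_j']/\rho[\mathcal F_j])$. By (5),
$$\sum_jw_j\log\frac{\rho[\mathcal F_j']}{\rho'[\mathcal F_j']}=g-\xi+\phi_0'-\phi_0 .$$
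The left side has $Q$-mean $\Delta$ and nonpositive $Q'$-mean. Hence
$$\Delta\le\|\rho-\rho'\|_2\|g-\xi\|_2+O(h^2).$$
The densities are bounded, so $\|\rho-\rho'\|_2^2=O(\mathrm{KL}(Q\|Q'))=O(\Delta)$. It therefore suffices to prove $\|g\|_2=O(h\log(1/h))$.

If a supermartingale is bounded by $b$, the sum of any fixed subset of its increments has $L^2$ norm $O(b)$. Indeed, the increasing part of its Doob decomposition has second moment at most $8b^2$, and the martingale increments are orthogonal.

For $j$ in one residue class modulo $2r$, the algebras $\mathcal F_{j-r}\subset\mathcal F_j'\subset\mathcal F_{j+r}$ form a chain. Along it, $\log\rho[\cd]$ is a supermartingale. The condition $w_j>u$ implies $x_j<h/u$, so (5) gives
$$\Big\|\sum_{j<K:\,w_j>u}\log\frac{\rho[\mathcal F_j']}{\rho[\mathcal F_{j-r}]}\Big\|_2=O(\min(1,h/u)).$$
The same holds with $\mathcal F_j$ in place of $\mathcal F_j'$. Integrating over $0<u<1/h$ proves the bound on $g$.

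Finally, the sum in (12) is at most $\sum_jw_j\sum_{j-r<i\le j+r}k_i=O(h\sum_ik_i/x_i)$ in absolute value. This is $O(h)$ by (7). ∎

By (5), relative entropies and mutual informations at a bounded level are $O(h^4)$. We may thus drop a bounded number of the lowest levels from sums such as (12).

Two operations on trials will be used. The advance $\mathsf A$ replaces $\mathcal F_j$ by $\mathcal F_{j+1}$. The delay $\mathsf D$ replaces $\mathcal F_j$ by $\mathcal F_{j-1}$ for $j<K$.

We also randomize the level of the vertex spin. Let $t$ be uniform on $\{K-W,\dots,K-1\}$, with $W=\lceil h^{-2/3}\rceil$, and place it at level $0$. Write $[\Pi]$ and $\mathcal V(\Pi)$ for the resulting mixtures, and put
$$T\alpha=[\alpha^{c-1}],\qquad \tilde\Phi(\alpha)=\log2+\mathcal V(\alpha^c)-\frac c2\,\mathcal E(\alpha,\alpha).$$
Since $\sum_{K-W\le j<K}w_j\to0$, the Gibbs principle gives $\tilde\Phi=\Phi+o(1)$, uniformly over normalized trials.

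Write $\nu\equiv\nu'$ if $\|\nu-\nu'\|^2=o(h)$. Let $\mathcal C$ be the cone of nonnegative combinations of differences $\alpha'-\alpha$, where $\alpha'$ is an advance of $\alpha$. It is understood that the number of terms, the coefficients, the shifts and the weights stay bounded as $h\to0$.

**Corollary 3.2.**

(a) *For normalized trials, $|(\mathsf A\alpha-\alpha,\gamma-\gamma')|\le Ch$.*

(b) *Let $\alpha',\gamma'$ be advances of $\alpha,\gamma$, with filtrations $\mathcal F',\mathcal G'$ and $\mathcal F,\mathcal G$. Then*
$$(\alpha'-\alpha,\gamma'-\gamma)=\sum_{j=1}^{K-1}w_j\,I_Q(\mathcal F_j';\mathcal G_j'\mid J,\mathcal F_j,\mathcal G_j)+o(h),$$
*where $I$ is conditional mutual information. Here $Q$ may be the tilted measure of the edge between any bounded shifts of $\alpha$ and $\gamma$. In particular, $-o(h)\le(\nu,\nu')\le O(h)$ for $\nu,\nu'\in\mathcal C$.*

(c) *For fixed $a\ge0$ and normalized $\alpha$, we have $\mathsf A^a\widehat{T\alpha}\equiv T\mathsf A^a\alpha$.*

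*Proof.* Part (a) is the $O(h)$ bound of Lemma 3.1. For (b), apply (12) to the four edge terms with a common $Q$. Since the reference measure is a product, the mixed difference of the relative entropies is the stated mutual information.

For (c), let $\gamma=T\alpha$ have weight $z$, with recursion $(z_j)$. Let $\gamma'$ be $\mathsf A^a\gamma$ with the weight $z_a+e^{ah}(z-z_a)$. Since $x_je^{ah}=x_{j+a}$, the trials $\widehat{\gamma'}$ and $\mathsf A^a\hat\gamma$ have the same conditional law given $\mathcal F_a$. Their laws on $\mathcal F_a$ differ by $O(h^2)$. Thus $\mathsf A^a\hat\gamma\equiv\gamma'$.

The trials $\gamma'$ and $\mathsf A^a\gamma$ differ only by a weight of size $O(h)$. Formula (12) is linear in $\xi$, so $\gamma'\equiv\mathsf A^a\gamma$.

Finally, $\mathsf A^a[\alpha^{c-1}]_t=[(\mathsf A^a\alpha)^{c-1}]_{t-a}$. Hence the coefficients of $\mathsf A^a\gamma-T\mathsf A^a\alpha$ have total size $O(1/W)$, and its squared norm is $O(h^{4/3})$. ∎

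## 4 The fourth variation of the free energy functional

This is the only section in which conditions (A) and (B) are used.

**Proposition 4.1.** *Assume (A) or (B), with $c\ge4$ and $h$ small. Let $\alpha$ be normalized, $\alpha'=\mathsf A^S\alpha$ for some $S\ge1$, and $\nu=\alpha'-\alpha$. For every mixture $\gamma$ of $\alpha$ and $\alpha'$,*
$$\mathcal V(\nu^4\gamma^{c-4})\le2\|\nu-T\alpha'+T\alpha\|^2 .$$

### 4.1 Even connectivity

**Lemma 4.2.** *If the polynomial $\Pi$ has mass zero, then*
$$-\mathcal V_t(\Pi^2)=\sum_{n\ \mathrm{even}}\frac1n\|q_n([\Pi]_t)\|_2^2\ge0 .$$

*Proof.* For monomials $\Pi_1,\Pi_2$, take the product of $[\Pi_1]_t$ and $[\Pi_2]_t$. Place a fair sign $\iota$ at level $0$, and consider the claim $z+z'+\log(1+u\iota ss')$ with $0<u<1$. By (8) and (10), its RSB expectation is
$$\Sigma(z)+\Sigma(z')-\sum_{n\ \mathrm{even}}\frac{u^n}n\,\mathbb E[q_n([\Pi_1]_t)q_n([\Pi_2]_t)].$$
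The spins are $\mathcal F_t$-measurable, so $\phi_t=z_t+z_t'+\log(1+u\iota ss')$.

As $u\uparrow1$, the factor $(1+u\iota ss')^{x_t}$ tends to $2^{x_t}\mathbf 1_{s'=\iota s}$. The sign $\iota$ is absorbed by the symmetric couplings in $\Pi_2$. The RSB expectation therefore tends to $\mathcal V_t(\Pi_1\Pi_2)$ plus a constant depending only on $x_t$. Now sum with the coefficients of $\Pi$ and use monotone convergence. ∎

For even $c$, the choice $\Pi=\nu^2\gamma^{(c-4)/2}$ proves Proposition 4.1.

### 4.2 Odd connectivity

Assume (B) and put $\theta=\tanh\beta$. By Lemma 4.2, the numbers $-\mathcal V_t(\nu^4\gamma^k)$, $k\ge0$, form a positive definite Hankel sequence. They grow at most linearly in $k$. Hence they are the moments of a finite measure $\pi_t$ on $[-1,1]$:
$$-\mathcal V_t(\nu^4\gamma^k)=\int u^k\,d\pi_t(u).$$
We shall show that the negative values of $u$ do not matter. Define
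$$g_k=\|q_k(\nu)\|_4,\qquad M=\sup_{k\ge2\ \mathrm{even}}(16\theta)^kg_k,\qquad M'=\sup_{k\ge4\ \mathrm{even}}(16\theta)^kg_k,$$
and $\mathfrak e=\nu-T\alpha'+T\alpha$.

We repeatedly expand (10) in powers of $\theta_i=\tanh\beta J_i$, with one variable for each factor of a monomial. The part of degree $k$ in $\theta_i$ contains the $i$-th trial through one function $q_k$, evaluated on $k$ of the replicas. Odd degrees vanish by symmetry, and degree zero cancels for a factor $\nu$. We bound the factors $q_k(\nu)$ by Hölder's inequality, and all other spin averages by $1$. Each factor $\nu$ then contributes at most $M$, provided that its variable is set equal to $1/16$ in a majorant series.

*Step 1: moments of $1-u$.* For integers $m\ge0$ with $4m\theta\le1$,
$$\int(1-u)^md\pi_t=-\mathcal V_t\big(\nu^4(1-\gamma)^m\big)\le2M^4(4m\theta)^{2m}.\tag{13}$$
Indeed, we expand $\mathbb E\log\langle\prod_{i\le m+4}(1+\theta_i\sigma s_i)\rangle$, whose majorant is $-\log(2-\prod_i(1+\xi_i))$. Take $\xi_i=1/16$ for the four factors $\nu$, and $\xi_i=1/(4m)$ for the others. The majorant is then at most $2$. Each factor $1-\gamma$ removes the terms of degree zero in its variable, and so contributes at most $(4m\theta)^2$.

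If $M\le\|\mathfrak e\|^{1/2}$, the case $m=0$ proves the proposition. **Assume from now on that $M>\|\mathfrak e\|^{1/2}$.**

*Step 2: the two-replica term dominates.* For a monomial $\Pi$ in normalized trials,
$$\|q_n([\nu\Pi]_t)\|_4\le2^nM.\tag{14}$$
To see this, normalize $[\Pi]_t$ and apply the second formula in (10) to the one remaining weight, with a test function $f\in L^{4/3}$. The majorant is $((1+\xi)/(1-\xi))^n$, which is at most $2^n$ at $\xi=1/16$.

The difference $T\alpha'-T\alpha$ is a sum of $c-1$ terms $[\nu\Pi]$. Also $|q_n(\mathfrak e)|\le4$, so (11) gives $\|q_n(\mathfrak e)\|_4\le2^n\theta^{-n/4}M$ for even $n$. Consequently
$$M'\le32^4(c\theta^4+\theta^3)M\le2\cdot32^4\theta_0^3M .$$
For small $\theta_0$, the ratio $M'/M$ is as small as we wish, and $M=(16\theta)^2g_2$.

Write $\Delta(j)=q_2(\nu)$ at overlap $j$. It is nonnegative, because $q_2(\alpha)(j)=\mathbb E\big[\mathbb E[s\mid\mathcal F_j]^2\big]$ increases under an advance.

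Choose $t_0$ with $\mathbb P(t>t_0)\le1/c\le\mathbb P(t\ge t_0)$. For $j\ge t$, every trial $[\Pi]_t$ has $q_2(j)=1$, so differences of such trials vanish there. By (14),
$$\|\Delta\mathbf 1_{j\ge t_0}\|_4\le4M+4\theta^{-1/2}M\le g_2/2 .$$
Hence $\|\Delta\mathbf 1_{j<t}\|_4\ge g_2/2$ for all $t\ge t_0$.

*Step 3: the total mass of $\pi_t$.* Fix $t\ge t_0$. Call replicas *separated* if all their overlaps are below $t$. Put $\Delta_{il}=\Delta(R_{il})$ and
$$f=\Delta_{12}\Delta_{34}\,\mathbf 1\{\text{replicas }1,2,3,4\text{ are separated}\}.$$
By (G1), (G2) and $x_t\to1$, we have $\|f\|_2^2\ge\frac14\|\Delta\mathbf 1_{j<t}\|_4^4$. Thus $\|f\|_2\ge g_2^2/8$.

Expand $\mathbb E[fq_4([\nu^2]_t)]$ using (10). The majorant is $(X/(2-X))^4$ with $X=(1+\xi_1)(1+\xi_2)$, and it is at most $3$ at $\xi_i=1/16$. The terms of degree other than $(2,2)$ therefore contribute at most $3MM'\|f\|_2$.

A term of degree $(2,2)$ involves at most four additional replicas, coming from the denominator. By (G1), the event that the replicas are not all separated contributes at most $6M^2\sqrt{1-x_t}\,\|f\|_2$.

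On separated replicas, the signs $\sigma^i$ are independent. A term then survives only if each of the first four replicas carries exactly one factor $\theta_i\sigma s_i$. The surviving terms involve no additional replica, and they sum to
$$2\theta^4\,\mathbb E\big[f(\Delta_{12}\Delta_{34}+\Delta_{13}\Delta_{24}+\Delta_{14}\Delta_{23})\big]\ge2\theta^4\|f\|_2^2 .$$
It follows that $\|q_4([\nu^2]_t)\|_2\ge(2^{-18}-3M'/M-o(1))M^2\ge2^{-19}M^2$. By Lemma 4.2, the total mass of $\pi_t$ is at least $c_1M^4$, with $c_1=2^{-40}$.

*Step 4: comparison.* Put $C_1=64/c_1$. By (13) with $m=1$, for $t\ge t_0$ the measure $\pi_t$ gives mass at least $c_1M^4/2$ to $\{u\ge1-C_1\theta^2\}$. By (13) with $m=\lfloor1/(8\theta)\rfloor$, every $\pi_t$ gives mass at most $2\cdot4^{-m}M^4$ to $\{u<0\}$.

Average over $t$ and use $c\le\theta_0^3/\theta^3$. We obtain
$$-\mathcal V(\nu^4\gamma^{c-4})\ge\Big(\frac{c_1}{2}\,\theta^3e^{-2C_1\theta_0^3/\theta}-8\cdot4^{-1/(8\theta)}\Big)M^4 .$$
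This is nonnegative for all $\theta\le\theta_0$ if $\theta_0$ is small enough. Proposition 4.1 is proved. ∎

## 5 The delayed self-consistency equation

In this section we solve the cavity equation with a delay. We then show that the solution reveals its information gradually.

### 5.1 Existence

Let $\mathcal Y_K=\{\pm1\}$, and let $\mathcal Y_j$ be the compact space of probability measures on $\mathcal Y_{j+1}$. The *tower* of a normalized trial is
$$Y_K=s,\qquad Y_j=\operatorname{Law}(Y_{j+1}\mid\mathcal F_j).$$
Its *type* is the law of $Y_0$. Every type has a *canonical* trial, in which $\mathcal F_j=\sigma(Y_0,\dots,Y_j)$.

Consider an edge or a vertex built from normalized trials. By downward induction, $\phi_j$ is a continuous function of the $Y_j$ of the factors, the couplings, $t$, and $\sigma$ if it has been revealed. The same is true of the tilted conditional law of the next level of these variables.

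In particular, edge terms, and the tilted laws of the towers, depend only on types. The same induction shows that $\mathsf A$, $\mathsf D$ and $\alpha\mapsto\widehat{T\alpha}$ induce continuous maps on types.

Fix $0<\varepsilon<1/4$ and an integer $S\ge1$. For a normalized trial $\mu$, write
$$\mu_a=\mathsf A^a\mu,\qquad\chi_a=\frac1S\sum_{i=0}^{S-1}\mu_{a+i},\qquad\tau=\widehat{T\mu}.$$
The space of types is compact and convex. By the Schauder–Tychonoff theorem, there is a canonical trial $\mu$ such that, as types,
$$\mu=(1-\varepsilon)\,\mathsf D\tau+\varepsilon\chi_0 .\tag{15}$$
The spin of $\tau$ is known at level $K-1$, so $\mathsf{AD}\tau$ and $\tau$ have the same type. Apply $\mathsf A^{a+1}$ to (15) and use Corollary 3.2(c). For each fixed $a\ge0$,
$$\mu_{a+1}\equiv(1-\varepsilon)T\mu_a+\varepsilon\chi_{a+1}.\tag{16}$$

### 5.2 Absence of jumps

Put $\delta_a=\mu_{a+1}-\mu_a$.

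**Proposition 5.1.** *Assume (A) or (B). For every $\varepsilon\in(0,1/4)$ there is $S$ such that, for all sufficiently small $h$,*
$$\|\delta_0\|^2+\|\delta_1\|^2\le C\varepsilon h,\qquad \tilde\Phi(\mu_0)-\tilde\Phi(\mu_1)\ge-C\varepsilon h .$$

*Proof.* The parameters are chosen in the order $\varepsilon,n,S,h$. The terms $o(h)$ may depend on the first three, while $C$ does not. Put $\nu_a=\mu_{a+S}-\mu_a$ and $\nu=\nu_0$. By Corollary 3.2(a), both $\|\nu\|^2$ and $\|\chi_a-\mu_a\|^2$ are at most $CSh$.

The residual $r_a=T\mu_a-\mu_a$ satisfies, by (16),
$$r_a\equiv\delta_a-\frac{\varepsilon}{1-\varepsilon}(\chi_{a+1}-\mu_{a+1}).\tag{17}$$
By (9), the derivative of $\tilde\Phi$ at $\gamma$ in a direction $\zeta$ of mass zero is $-c(\zeta,T\gamma-\gamma)$.

*Step 1: one shift.* Let $\gamma=\mu_a+\lambda\delta_a$ with $0\le\lambda\le1$. Then $T\gamma-T\mu_a\in\mathcal C$. By Corollary 3.2 and (17),
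$$(\delta_a,T\gamma-\gamma)\ge(\delta_a,r_a)-\lambda\|\delta_a\|^2-o(h)\ge(1-\lambda)\|\delta_a\|^2-C\varepsilon h .$$
Integrating over $\lambda$ gives
$$\tilde\Phi(\mu_a)-\tilde\Phi(\mu_{a+1})\ge\frac c2\|\delta_a\|^2-C\varepsilon h.\tag{18}$$
This proves the second assertion.

*Step 2: the source forces stability.* Define
$$L\zeta=(c-1)[\zeta\mu^{c-2}],\qquad L_a\zeta=\sum_{i=0}^{c-2}[\zeta\mu_a^i\mu_{a-1}^{c-2-i}].$$
By (9), these maps are symmetric for $(\cdot,\cdot)$. They also preserve $\mathcal C$. Subtracting two consecutive equations (16) gives
$$\delta_a\equiv(1-\varepsilon)L_a\delta_{a-1}+\frac\varepsilon S\nu_a\qquad(a\ge1).$$
Substitute this relation into itself for $a=n+1,\dots,1$, and pair the result with $\nu$. Each error term contributes $o(h)$, by symmetry and the Cauchy–Schwarz inequality. All other terms belong to $\mathcal C$, so by Corollary 3.2(b) we may discard any of them. Keeping only the term with $\nu_1$, we find
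$$Ch\ge(\nu,\delta_{n+1})\ge\frac\varepsilon S(1-\varepsilon)^n(\nu,L_{n+1}\cdots L_2\nu_1)-o(h).$$

Both $(\nu,L_{n+1}\cdots L_2\nu_1)$ and $(\nu,L^n\nu)$ are signed sums of $4(c-1)^n$ RSB expectations with claims bounded by $Cn$. Corresponding terms are $(n+1)$-shifts of each other. By Lemma 3.1, the two quantities differ by at most $C_nh$, where $C_n$ does not depend on $S$. If $S\ge C_n$, we obtain
$$(\nu,L^n\nu)\le C\varepsilon^{-1}(1-\varepsilon)^{-n}Sh .$$

Take $n\ge1/\varepsilon$ a power of two, so large that $\varepsilon^{-1/n}/(1-\varepsilon)\le1+2\varepsilon$. Repeated use of the Cauchy–Schwarz inequality gives
$$(\nu,L\nu)\le\|\nu\|^{2-2/n}(\nu,L^n\nu)^{1/n}\le(1+2\varepsilon)\big(\|\nu\|^2+CSh/n\big).$$
Therefore
$$(\nu,L\nu)-\|\nu\|^2\le C\varepsilon Sh.\tag{19}$$

*Step 3: $S$ shifts.* Take also $S\ge1/\varepsilon$, and let $p(\lambda)=\tilde\Phi(\mu+\lambda\nu)$. Integration by parts gives
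$$p(0)-p(1)=-\frac{2p'(0)+p'(1)}3-\frac{p''(0)}6+\frac16\int_0^1\lambda(1-\lambda)^2p''''(\lambda)\,d\lambda .$$
We bound the three terms in turn.

- The numbers $-p'(0)=c(\nu,r_0)$ and $-p'(1)=c(\nu,r_S)$ are at most $C\varepsilon Sh$, by (17) and Corollary 3.2(a).
- The number $-p''(0)=c\big((\nu,L\nu)-\|\nu\|^2\big)$ is at most $C\varepsilon Sh$, by (19).
- For $c=3$, we have $p''''=0$. For $c\ge4$, Proposition 4.1 and (17) give $p''''\le C\|r_0-r_S\|^2\le C\varepsilon Sh$.

Thus $\tilde\Phi(\mu_0)-\tilde\Phi(\mu_S)\le C\varepsilon Sh$. Summing (18) yields
$$\sum_{a<S}\|\delta_a\|^2\le C\varepsilon Sh.\tag{20}$$

Let $Q^e$ be the tilted measure of $\mathcal E(\mu,\mu)$. Let $I_j$ be the mutual information under $Q^e$ between the levels $j+1$ of the two towers, given $J$ and their levels up to $j$. Set $I_j=0$ for $j\ge K$. By Corollary 3.2(b) and the relation $w_{j-a}=e^{ah}w_j$,
$$\|\delta_a\|^2=\sum_jw_jI_{j+a}+o(h)=e^{ah}\sum_jw_jI_j+o(h).\tag{21}$$
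So all terms in (20) are equal up to $o(h)$, and the first assertion follows. ∎

## 6 The local algorithm

The solution of (15) suggests a protocol that is only approximately self-consistent. On a tree, errors could be amplified at each generation. We first show how to prevent this, by a sequential form of rejection sampling. We then define the protocol and evaluate it.

### 6.1 Exact correction of an approximate protocol

The two ends of an edge know its coupling $J$. They exchange symbols simultaneously in rounds $0,\dots,K$, with symbols in standard Borel spaces.

A *strategy* $\kappa$ is a sequence of kernels $\kappa_j$. The kernel $\kappa_j$ gives the law of a player's symbol in round $j$, given $J$ and all earlier symbols on that edge.

A *vertex rule* has $c$ ports and treats them symmetrically. Its outputs in round $j$ depend on private randomness, on its $c$ couplings, and on the symbols received before round $j$. In the *ideal play*, the rule faces $c$ independent players using $\kappa$, with independent couplings. The *record* of a port consists of its coupling and all symbols exchanged there.

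**Lemma 6.1.** *Suppose that the record of a port in the ideal play is within $\eta\le1$, in total variation, of the record of two players using $\kappa$. Then there is a $(K+1)$-round algorithm, defined on every $c$-regular graph, in which each vertex runs the rule internally. On the regular tree it has the following properties.*

1. *The internal run at each vertex has exactly the law of the ideal play.*
2. *For each edge, with probability at least $1-6\sqrt\eta$, each endpoint receives internally the symbols that the other produces internally.*

*Proof.* Let $\pi$ be the strategy that the rule presents at one port when the other ports are played by $\kappa$. Their couplings are averaged out. Write $\pi_j$ and $\kappa_j$ as densities with respect to $\pi_j+\kappa_j$. Along a record, let $\pi^{(j)}$ and $\kappa^{(j)}$ be their products up to round $j$, evaluated at the outgoing symbols. Put
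$$\lambda_j=\pi^{(j)}/\kappa^{(j)},\qquad\lambda_j^*=\max(1,\lambda_0,\dots,\lambda_j).$$

Insert a filter between each port and its edge. The filter draws a uniform $U\in[0,1]$. It passes symbols in both directions until the first round $j$ with $U\lambda_j>1$, at which it *fails*. It still passes the incoming symbol of that round. Afterwards it feeds the rule from a private $\kappa$-player that continues the internal record.

In the round of failure, and in every later round $j$, the filter sends out a symbol with density proportional to $\kappa^{(j)}-\pi^{(j)}/\lambda_j^*$. This expression is evaluated on the external record, and it is nonnegative.

The filter has two properties.

First, if the outside behaves as $\kappa$ through round $j$, then so does the input of the rule, whatever the value of $U$. This is immediate from the construction.

Second, if the inside behaves as $\pi$ through round $j$, then the outside sees exactly $\kappa$ through round $j$. To check this, fix the incoming symbols. The density of sending given symbols without failure is $\pi^{(j)}/\lambda_j^*$. By induction, the density of a given history up to round $j-1$, together with failure by round $j$, is the integral of $\kappa^{(j)}-\pi^{(j)}/\lambda^*_j$ over the last symbol. The prescribed draw supplies exactly the missing density.

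We now prove by induction on $j$ that the branch behind every directed edge behaves as $\kappa$ through round $j$. The top vertex of the branch uses its other $c-1$ branches only in rounds before $j$. They are independent, and they behave as $\kappa$ by the induction hypothesis. By the first property, the rule presents $\pi$ through round $j$. By the second, the branch presents $\kappa$. Applying the first property at all $c$ ports proves assertion 1.

It remains to bound the probability of failure. In the ideal play, $\lambda_j$ is the likelihood ratio between the two laws of the record. Stop when it first exceeds $1+u$. This shows that $\mathbb P(\lambda_K^*>1+u)\le\eta(1+u)/u$. With $u=\sqrt\eta$, a filter fails with probability at most $u+\eta(1+u)/u\le3\sqrt\eta$. Each edge has two filters. ∎

### 6.2 The strategy and the vertex rule

Take $\mu$ from Proposition 5.1. The symbols of round $j$ belong to $\mathcal Y_j$.

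Let $\kappa_j$ be the conditional law under $Q^e$ of level $j$ of the first tower, given $J$ and both towers up to level $j-1$. By Section 5.1, the same kernel describes the first tower in the edge $\mathcal E(\mu,\gamma)$ for every normalized $\gamma$.

Let $Q^v$ be the tilted measure of $\mathcal V(\mu^c)$. It is a law for $t$, $c$ couplings, $c$ towers and $\sigma$. For each port, the variables $t$ and $\sigma$, together with the couplings and towers of the other ports, form the space of a copy of $\tau$. By (8) and (9), $Q^v$ is also the tilted measure of $\mathcal E(\mu,\tau)$.

The vertex rule is as follows.

1. Draw $t$ uniformly from $\{K-W,\dots,K-1\}$.
2. In round $j$, send on each port the level $j$ of the tower of the corresponding $\mathsf D\tau$.
3. After receiving round $t$, draw $\sigma$ from its $Q^v$-conditional law $\mathsf p$ given $t$, the couplings and the symbols received so far.

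The output of the vertex is $\sigma$. Because of the delay, step 2 uses only earlier rounds. The last symbol sent is $\sigma$, which has already been drawn. Let $P^v$ be the law of the ideal play.

**Lemma 6.2.** *We have $\mathrm{KL}(Q^v\|P^v)\le C\varepsilon$. The hypothesis of Lemma 6.1 holds with $\eta=C\sqrt\varepsilon$.*

*Proof.* Fix the first port. Let $\mathcal F_j$ be the filtration of its incoming tower $(Y_j)$, and $\mathcal G_j$ the filtration of the corresponding $\tau$. Let $Q^-$ be the tilted measure of $\mathcal E(\mu,\mathsf D\tau)$. Lemma 3.1 gives $\mathrm{KL}(Q^v\|Q^-)=o(h)$.

By (15), as types,
$$(1-\varepsilon)(\mathsf A\tau-\mathsf D\tau)=\delta_0+\delta_1-\varepsilon(\chi_2-\chi_0).$$
Proposition 5.1 and Corollary 3.2(a) then give $(\delta_0,\mathsf A\tau-\mathsf D\tau)\le C\varepsilon h$. By Corollary 3.2(b) and $w_j\ge h$,
$$\sum_{j=1}^KI_{Q^v}(\mathcal F_j;\mathcal G_j\mid J_1,\mathcal F_{j-1},\mathcal G_{j-2})\le C\varepsilon.\tag{22}$$

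Apply the chain rule to $\mathrm{KL}(Q^v\|P^v)$, round by round and port by port. Level $0$ and the draw of $\sigma$ contribute nothing. By convexity, conditioning on more variables increases each remaining term. By symmetry of the ports,
$$\mathrm{KL}(Q^v\|P^v)\le c\sum_{j=1}^K\mathbb E_{Q^v}\mathrm{KL}\big(Q^v(Y_j\in\cdot\mid J_1,\mathcal F_{j-1},\mathcal G_j)\,\big\|\,\kappa_j\big).$$

Here $\kappa_j$ is the $Q^-$-conditional law of $Y_j$ given $J_1,\mathcal F_{j-1},\mathcal G_{j-2}$. Each summand is thus a sum of two terms. One is the corresponding term of (22). The other is the relative entropy between the $Q^v$- and $Q^-$-conditional laws of $Y_j$ given $J_1,\mathcal F_{j-1},\mathcal G_{j-2}$. By the chain rule, these last terms sum to at most $\mathrm{KL}(Q^v\|Q^-)$. This proves the first assertion.

By Pinsker's inequality, the record of a port under $P^v$ is within $C\sqrt\varepsilon$ of the record under $Q^-$. By (15), the latter is within $\varepsilon$ of the record under $Q^e$. Finally, the relative entropy of $Q^e$ with respect to the play of $\kappa$ against itself is $\sum_jI_j$. This is at most $C\varepsilon$, by (21) and Proposition 5.1. ∎

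### 6.3 Energy and entropy

*Proof of Theorem 2.1.* Define
$$\mathfrak u=\mathbb E_{Q^v}[J_1\sigma s_1],\qquad\mathfrak s=\mathbb E_{Q^v}\operatorname{Ent}(\mathsf p).$$
Let $\mathcal D_v$ and $\mathcal D_e$ be the sums $\sum_jk_j/x_j$ in (7) for $\mathcal V(\mu^c)$ and $\mathcal E(\mu,\mu)$. The records under $Q^v$ and $Q^e$ are within $\varepsilon+o(1)$ in total variation. Hence (7) gives
$$\tilde\Phi(\mu)\le\log2+\frac c2\beta\mathfrak u-\Big(\mathcal D_v-\frac c2\mathcal D_e\Big)+C\varepsilon.\tag{23}$$

Now apply (12) to the passage from $\mu_0$ to $\mu_1$, using $w_j=(e^h-1)/x_{j+1}$. For the edge, the whole filtration advances, so
$$\mathcal E(\mu_0,\mu_0)-\mathcal E(\mu_1,\mu_1)=h\mathcal D_e+o(h).$$
For the vertex, everything advances except $\sigma$. Revealing $\sigma$ contributes $\log2-\mathfrak s$ to the relative entropy, at a level where $x_t=1-o(1)$. Therefore
$$\mathcal V(\mu_0^c)-\mathcal V(\mu_1^c)=h(\mathcal D_v-\log2+\mathfrak s)+o(h).$$
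The second assertion of Proposition 5.1 now reads $\mathcal D_v-\frac c2\mathcal D_e\ge\log2-\mathfrak s-C\varepsilon$. Together with (23), it gives
$$\frac c2\beta\mathfrak u+\mathfrak s\ge\tilde\Phi(\mu)-C\varepsilon\ge\Phi_*-C\varepsilon.\tag{24}$$

Run the algorithm of Lemma 6.1 on $G_N$. Consider an edge $uv$ whose $(K+2)$-neighbourhood is a tree. Unless one of its filters fails, the last symbol that $u$ receives internally is $\sigma_v$. By Lemmas 6.1 and 6.2,
$$\mathbb E[J_{uv}\sigma_u\sigma_v]\ge\mathfrak u-C\varepsilon^{1/4}.$$

For the entropy, condition on the graph, the couplings and all randomness except that used to draw the spins. The run is then determined by the spins. Each $\sigma_v$ is drawn from a law $\mathsf p_v$ determined by spins drawn in earlier rounds. The chain rule and the concavity of entropy give
$$\mathbb E\operatorname{Ent}(\Lambda_N)\ge\sum_v\mathbb E\operatorname{Ent}(\mathsf p_v).\tag{25}$$
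For a vertex with a tree neighbourhood, the summand is at least $\mathfrak s-C\sqrt\varepsilon$.

Combining these bounds with (24) yields
$$\liminf_N N^{-1}\mathbb EF(\Lambda_N)\ge\Phi_*-C\varepsilon^{1/4}.$$
Since $\varepsilon$ is arbitrary, this proves (4). The remaining assertions follow from (1) and (3). ∎

*Proof of Corollary 2.2.* Draw independent fair signs $\iota_v$. On every ball that is a tree, the couplings $\iota_u\iota_vJ_{uv}$ are independent fair signs. Run the algorithm with these couplings and output $\iota_v\sigma_v$. The energy and the right side of (25) are sums of local terms, and (25) remains valid after conditioning also on $(\iota_v)$. This proves (4).

The bound (3) applies to the antiferromagnet with its own functional. Multiplying the spin of a trial by a fair sign at level $0$ turns that functional into the one for couplings $\pm1$. The other conclusions follow as before. ∎

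## Conclusions and outlooks

Under (A) or (B), the hierarchical order parameter of the Bethe lattice spin glass can be realized as a communication protocol. Its levels are the rounds, and the Mézard–Parisi value is the free energy of the output, to any prescribed accuracy. In these cases the infimum of the RSB functional is the equilibrium free energy, as anticipated in [5]. The proof does not require a solution of the continuous-time equations of that work, and it does not construct one.

The guarantee is a relative entropy per spin, in the direction $\mathrm{KL}(\Lambda_N\|\Gamma_N)$. We claim no approximation in total variation or in Wasserstein distance. The local rule comes from a fixed point theorem, and we give no useful bound on its radius.

For odd $c\ge5$ outside the range (B), the problem remains open. The constant $\theta_0$ is small, so (B) reaches the glass phase only for large $c$. Every step other than Proposition 4.1 holds for all connectivities and temperatures. Extending that one inequality would therefore extend the theorem.
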